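# The multipoint secant method for nonlinear least squares problems with nonzero residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the secant method for least squares problems in $p\ge2$ unknowns that interpolates the residual, or a part of it, at the last $p+1$ iterates. It uses one evaluation per step and has no safeguards. We assume $C^4$ data, a nondegenerate minimizer and a positive definite model Hessian, and denote by $S$ the normalized residual curvature matrix. For almost every initial simplex, the step directions of the linearized method become periodic with period $p+2$. This defines a rate $R$. For $S$ outside an exceptional null set and sufficiently small random initial simplices, we prove that, with probability arbitrarily close to one, the nonlinear method converges at a rate close to $R$ if $R<1$ and is repelled if $R>1$. The first case has probability tending to one as $S\to0$. It occurs on an open set of simplices whenever $\|S\|\le 2/(5(p+2))$, and this bound cannot be raised to $2/p$. The second case occurs on an open set for every $S\ne0$.

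*2020 Mathematics Subject Classification:* 65K05, 65H10, 90C56.

*Keywords:* least squares problem; nonzero residual; decomposition of operator; multipoint secant method; local convergence.

## 1. Introduction

In many fitting problems the residual is expensive to compute, and derivatives are available for only a part of it. Such a problem has the form

$$\min_{x\in\mathbb R^p}\ \tfrac12\|F(x)+G(x)\|^2, \tag{1}$$

where $F,G:\mathbb R^p\to\mathbb R^d$, the function $F$ is known, and $G$ can only be evaluated. Shakhno, Yarmola and Shunkin [14] combine $F'$ with Potra's divided differences of $G$. Under Lipschitz conditions they obtain local convergence when the residual at the solution is small enough. Related methods are analysed in [1, 13]. With the usual componentwise divided differences, each step needs on the order of $p$ values of $G$ at auxiliary points.

It is natural to ask whether the auxiliary points are needed. Let $L_k$ be the affine map that agrees with $G$ at $x_{k-p},\dots,x_k$, and put

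$$x_{k+1}=\operatorname*{argmin}_x\ \tfrac12\|F(x)+L_k(x)\|^2,\qquad k=0,1,\dots, \tag{2}$$

where the minimizer is taken locally. For $F=0$ this is $x_{k+1}=x_k-(A_k^TA_k)^{-1}A_k^TG(x_k)$ with $A_k=L_k'$. This is the least squares form of Wolfe's secant method [15]. Iterations of this kind underlie the methods of Powell [10] and Peckham [9] and the algorithm DUD [11].

The known difficulty is that the interpolation points can become almost affinely dependent. Convergence theorems therefore either assume that this does not happen [4, 8] or modify the method to prevent it [2, 6, 16]. Fasano, Morales and Nocedal [5] observed that interpolation methods often work without such precautions. Scheinberg and Toint [12] showed that the precautions cannot be dropped altogether. We know of no convergence theorem for (2) with $p\ge2$ and nonzero residual that neither assumes nor enforces independence of the later steps.

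We prove such a theorem under the following assumption. Put $r=F(x^*)+G(x^*)$ and $J=F'(x^*)+G'(x^*)$.

**(A)** *The functions $F$ and $G$ are $C^4$ near $x^*$, $J^Tr=0$, and the matrices $Q=J^TJ+\sum_i r_iF_i''(x^*)$ and $Q+\sum_i r_iG_i''(x^*)$ are positive definite.*

Define

$$S=Q^{-1/2}\Big(\sum_i r_iG_i''(x^*)\Big)Q^{-1/2}. \tag{3}$$

For $F=0$, the Gauss–Newton method converges locally whenever $\|S\|<1$, in any dimension.

The main observation is that a nonzero residual controls the geometry of (2). To first order, each step is $Q$-orthogonal to $p-1$ earlier steps, and this forces the directions to repeat with period $p+2$. The step lengths then obey a linear periodic recurrence. Section 2 analyses this recurrence and shows that the admissible size of $S$ is of order $1/p$. Section 3 shows that, for non-exceptional $S$, the recurrence determines the behaviour of (2) from most small initial simplices.

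The cycles of $p+2$ directions are classical. They go back to Gauss's pentagramma mirificum and Schläfli's orthoschemes; see Coxeter [3]. They also occur in iterated circumcentre sequences [7], which formally correspond to $S=-I$. Powell [10] noted an approximate conjugacy of the directions in his line search method. Our contribution is the stability analysis for general $S$ and its transfer to the nonlinear method.

## 2. The linearized method

Throughout, $p\ge2$, $n=p+2$, $\beta=\cos(\pi/n)$, and $a\cdot b=a^Tb$, also for complex vectors. Method (2) commutes with affine changes of variables, so we take $x^*=0$ and $Q=I$. Then $B=I+S$ is positive definite. Put $s_k=x_k-x_{k-1}$ and $m_k=(x_k+x_{k-1})/2$.

We show in Lemma 3 that the linearization of (2) is

$$s_j\cdot(x_{k+1}+Sm_j)=0,\qquad j=k-p+1,\dots,k. \tag{4}$$

Subtracting the equations for $k$ and $k-1$ gives

$$s_{k+1}\perp s_{k-1},\dots,s_{k-p+1}\qquad(k\ge1). \tag{5}$$

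A *cycle* is an $n$-periodic sequence of unit vectors $u_j\in\mathbb R^p$ such that $u_i\perp u_j$ for $2\le|i-j|\le p$ and any $p$ consecutive vectors are independent. We write

$$c_j=u_j\cdot u_{j+1},\qquad q_j=u_j\cdot Su_j .$$

To construct a cycle, consider the operator $t_j\mapsto t_j-(t_{j-1}+t_{j+1})/(2\beta)$ on sequences with $t_{j+n}=-t_j$. Its eigenvalues are $1-\beta^{-1}\cos((2l+1)\pi/n)$, so it is positive semidefinite of rank $p$. It is therefore the Gram matrix of vectors $\tilde u_j\in\mathbb R^p$ with

$$\tilde u_{j+n}=-\tilde u_j,\qquad \tilde u_j\cdot\tilde u_{j+1}=-1/(2\beta).$$

A kernel vector with two consecutive zeros vanishes, so any $p$ consecutive $\tilde u_j$ are independent. Changing signs to make the sequence periodic gives a *regular cycle*.

Given vectors $v_{1-p},\dots,v_1$, define $v_k$ for $k\ge2$ as the cross product of $v_{k-p},\dots,v_{k-2}$. Call the initial tuple *nondegenerate* if any $p$ consecutive $v_j$ are independent.

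**Lemma 1.** *(a) The nondegenerate tuples form the complement of a proper algebraic set. For each of them, the lines $\mathbb Rv_j$, $j\ge0$, are the lines of a cycle.*

*(b) Every cycle satisfies $\prod_{j=1}^n(-c_j)<0$. For every $n$-periodic sequence $a_j\ge0$,*

$$2\sum_{j=1}^n|c_j|a_ja_{j+1}\le\beta^{-1}\sum_{j=1}^na_j^2. \tag{6}$$

*Proof.* (a) For $j\ge0$, both $v_j$ and $v_{j+n}$ are orthogonal to $v_{j+2},\dots,v_{j+p}$. They are parallel if these $p-1$ vectors are independent. By induction, nondegeneracy is equivalent to $\det(v_j,\dots,v_{j+p-1})\ne0$ for $1-p\le j<n$. These determinants are polynomials in the tuple, and they do not vanish on a regular cycle.

(b) If $c_j=0$, then $u_{j+1}$ is orthogonal to the basis $u_{j-p+1},\dots,u_j$, which is impossible. If $\prod(-c_j)>0$, sign changes make all $c_j$ negative. By the Perron–Frobenius theorem, the least eigenvalue of the Gram matrix of $u_1,\dots,u_n$ is then simple. But this matrix has a two-dimensional kernel.

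For each $l$, choose signs of $u_{l+1},\dots,u_{l+n-1}$ that make the consecutive inner products negative, and expand

$$0\le\Big\|\sum_{j=l+1}^{l+n-1}\pm a_j\sin\frac{\pi(j-l)}n\,u_j\Big\|^2 .$$

Summing over $l=1,\dots,n$ gives $\frac n2\sum a_j^2-n\beta\sum|c_j|a_ja_{j+1}\ge0$. □

A *shape* is an affinely independent tuple $X=(x_{-p},\dots,x_0)$. Compute $x_1$ from (4). Translating $X$ by $v$ changes $s_1$ by $-Bv$, so $s_{1-p},\dots,s_1$ are smooth coordinates on the set of shapes. By Lemma 1, almost every shape determines a cycle. By (5), the later steps of (4) follow this cycle for as long as they are defined.

Fix a cycle. A *solution* is a sequence $x_0,x_1,\dots$ with $s_j=t_ju_j$ and $u_j\cdot(x_{j+1}+Sm_j)=0$ for $j\ge1$. By orthogonality, the numbers $y_j=-u_j\cdot Sm_j$ satisfy

$$u_j\cdot x_{k+1}=y_j\qquad(j\le k<j+p). \tag{7}$$

The defining equation can be written in either of the forms

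$$c_jt_{j+1}+\tfrac12t_j+u_j\cdot Bm_j=0,\qquad c_jt_{j+1}=\tfrac12q_jt_j-u_j\cdot Bx_j. \tag{8}$$

Thus a solution is determined by $(x_0,t_1)\in\mathbb R^{p+1}$. Let $M$ be the linear map $(x_0,t_1)\mapsto(x_n,t_{n+1})$, let $\mu_0,\dots,\mu_p$ be its eigenvalues, and put

$$R=\max_i|\mu_i|^{1/n}.$$

This number does not depend on the signs of the $u_j$. We write $R(X)$ for its value on the cycle determined by $X$. By (7), $M=0$ when $S=0$.

**Theorem 1.** *Let $S$ be symmetric and let $B=I+S$ be positive definite.*

*(a) For every cycle,*

$$R^{p+1}\ge g:=\prod_{j=1}^n\Big(\frac{|q_j|}{2|c_j|}\Big)^{1/n}.$$

*If $S=\eta S_0$ and no $q_j$ vanishes, then $R^{p+1}=g\,(1+O(\eta^{1/(p+1)}))$ as $\eta\to0+$.*

*(b) For every cycle, $\det(I-M)=(1-\frac12\operatorname{tr}S)^2\det B$. If $\operatorname{tr}S\ne2$, then*

$$\sum_{i=0}^p\frac{1+\mu_i}{1-\mu_i}=\operatorname{tr}B^{-1}-1+\frac4{2-\operatorname{tr}S}. \tag{9}$$

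*(c) We have $R>1$ for every cycle if either*

$$\operatorname{tr}S>2\quad\text{and}\quad(\operatorname{tr}S-2)(\operatorname{tr}B^{-1}-1)<4,$$

*or*

$$\lambda_{\min}(S)\ge\sigma_p:=\frac{2\sin(\pi/n)}{1-\sin(\pi/n)} .$$

*(d) For a regular cycle, $R<1$ whenever $\|S\|\le2/(5n)$. For a regular cycle and $S=\sigma I$, we have $R<1$ if $-1<\sigma<2/p$ and $R>1$ if $\sigma>2/p$.*

*Proof.* **(a)** By (8), the map $(x_{j-1},t_j)\mapsto(x_j,t_{j+1})$ has determinant $q_j/(2c_j)$. Hence $|\det M|=g^n$, which gives the inequality.

Now let $S=\eta S_0$ with all $q_j\ne0$. By (7), for $k>p$ the point $x_k$ is a combination of $y_{k-p},\dots,y_{k-1}$ with coefficients that depend only on the cycle. In particular, $y_1,\dots,y_{p+1}$ determine $x_{p+1}$ and $x_{p+2}$, and so are coordinates on the solution space. The coefficient of $y_{k-p}$ in $x_k$ is $u_{k+1}/c_{k+1}$, because $u_{k-p}=u_{k+2}$.

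Put $\eta=h^{p+1}$ and $y_k=h^k\hat y_k$. Then

$$\hat y_{k+1}=-\frac{u_{k+1}\cdot S_0u_{k+1}}{2c_{k+1}}\,\hat y_{k-p}+O(h),\qquad t_{k+1}=h^{k-p}\Big(-\frac{\hat y_{k-p}}{c_{k+1}}+O(h)\Big), \tag{10}$$

where the remainders are linear in $\hat y_{k-p+1},\dots,\hat y_k$.

At $h=0$ the recurrence splits into residue classes modulo $p+1$, and the shift by $n$ permutes these classes cyclically. Its characteristic polynomial is $\mu^{p+1}-b$ with $|b|=(g/\eta)^n$. The roots are simple, so they move by $O(h)$. Since $M$ is similar to $h^n$ times this shift, the asymptotic formula follows.

We also note that at $h=0$ no $\hat y_k$ vanishes on an eigenvector. By (10), for small $h>0$ no $t_k$ vanishes on an eigenvector of $M$.

**(b)** For $\mu\ne1$ and $t\in\mathbb C^n$, put

$$t_{n+1}=\mu t_1,\qquad x_0=(\mu-1)^{-1}\sum_{j=1}^nt_ju_j,\qquad x_j=x_{j-1}+t_ju_j,$$

so that $x_n=\mu x_0$. Define an $n\times n$ matrix $D(\mu)$ by

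$$(D(\mu)t)_j=c_jt_{j+1}+\tfrac12t_j+u_j\cdot Bm_j .$$

Consider the system formed by $\mu x_0-x_n=0$ and (8) for $j=1,\dots,n$, with $t_{n+1}=\mu t_1$. Compute its determinant once by eliminating $x_0$ and once by eliminating $t_2,\dots,t_n$. This gives

$$(\mu-1)^p\det D(\mu)=\Big|\prod_jc_j\Big|\det(\mu I-M). \tag{11}$$

The sign follows from Lemma 1(b), since $\det D(\mu)\sim(-1)^{n+1}\mu\prod c_j$ as $\mu\to\infty$.

Let $U=[u_1,\dots,u_n]$ and $h=\mu-1$. Then

$$D(\mu)=h^{-1}U^TBU+D_0+hc_nE_{n1},\qquad D_0+D_0^T=U^T(I+B)U,$$

where $E_{n1}$ is a matrix unit and $D_0$ is obtained by taking $x_0=0$ and $t_{n+1}=t_1$.

Let $Z=[z,z']$ be a basis of $\ker U$. Both vectors are periodic solutions of $c_{j-1}z_{j-1}+z_j+c_jz_{j+1}=0$. Hence $W=c_j(z_jz'_{j+1}-z'_jz_{j+1})$ is nonzero and independent of $j$. The matrix $Z^TD_0Z$ is antisymmetric. We claim that

$$\omega:=z^TD_0z'=W\big(1-\tfrac12\operatorname{tr}S\big). \tag{12}$$

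Let $m'_j$ be the midpoints of the closed polygon with edges $z'_ju_j$, and put $\Xi=\sum_jz_jm'_ju_j^T$. Then $\omega=nW/2+\operatorname{tr}(B\Xi)$. The three-term recurrence gives

$$2\Xi u_i=-c_{i-1}z_{i-1}(z'_{i-1}u_{i-1}+z'_iu_i)+c_iz_{i+1}(z'_iu_i+z'_{i+1}u_{i+1}).$$

The numbers $2u_i\cdot m'_j$ have a common value except at $j=i-1,i,i+1$. There they exceed it by $c_{i-1}z'_{i-1}$, by $c_{i-1}z'_{i-1}-c_iz'_{i+1}$, and by $-c_iz'_{i+1}$, respectively. Since $\sum z_ju_j=0$, we get

$$2\Xi^Tu_i=c_{i-1}z'_{i-1}(z_{i-1}u_{i-1}+z_iu_i)-c_iz'_{i+1}(z_iu_i+z_{i+1}u_{i+1}).$$

Adding the two formulas gives $\Xi+\Xi^T=-WI$. Thus $\omega=W(n-\operatorname{tr}B)/2$, which is (12).

Choose $Y$ with $UY=I$, and consider $[Y,Z]^TD(\mu)[Y,Z]$. Its upper left block is $h^{-1}B+Y^TD_0Y+O(h)$, with determinant

$$h^{-p}\det B\,\Big(1+\tfrac h2(\operatorname{tr}B^{-1}+p)+O(h^2)\Big).$$

Since $Z^TD_0Y=-(Y^TD_0Z)^T$, the Schur complement equals $Z^TD_0Z+hc_nZ^TE_{n1}Z$, plus $h$ times a symmetric matrix, plus $O(h^2)$. Its determinant is $\omega^2+h\omega W+O(h^2)$. By (11) and (12),

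$$\det(\mu I-M)=\det B\,\Big(1+\tfrac h2(\operatorname{tr}B^{-1}+p)\Big)\Big(\big(1-\tfrac12\operatorname{tr}S\big)^2+h\big(1-\tfrac12\operatorname{tr}S\big)\Big)+O(h^2),$$

up to a factor independent of $S$. Taking $S=0$ shows that this factor is $1$. The value at $\mu=1$ gives the first formula, and the logarithmic derivative gives (9).

**(c)** In the first case the right side of (9) is negative. The real part of $(1+\mu)/(1-\mu)$ is negative only when $|\mu|>1$.

In the second case let $\sigma=\lambda_{\min}(S)$. Let $\gamma>\sqrt{1+\sigma}$ solve $\gamma^2-\sigma\gamma^{-p}=1+\sigma$, and put $\mu=-\gamma^n$ and $w=1/\mu$. Then $\gamma^2(1+\sigma w)=1+\sigma$.

Take $0\ne t\in\mathbb R^n$, define $x_j$ as in (b), and extend both sequences by $t_{j+n}=\mu t_j$, $x_{j+n}=\mu x_j$. Summation by parts over a period gives

$$\sum\gamma^{-2j}t_j(D(\mu)t)_j=\sum\gamma^{-2j}t_j\big(c_jt_{j+1}+\tfrac12t_j\big)+\frac{1-\gamma^{-2}}2\sum\gamma^{-2j}x_j\cdot Bx_j. \tag{13}$$

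We claim that this is positive. It is monotone in $B$, so we may take $S=\sigma I$. Orthogonality gives

$$(1-w)\,u_j\cdot x_{j+1}=u_j\cdot(x_{j+1}-x_{j+1-n})=c_{j-1}t_{j-1}+t_j+c_jt_{j+1},$$

and therefore

$$(1-w)(D(\mu)t)_j=(1+\sigma w)\big(c_jt_{j+1}+\tfrac12t_j\big)+(1+\sigma)\big(c_{j-1}t_{j-1}+\tfrac12t_j\big).$$

With $a_j=\gamma^{-j}t_j$, the sum (13) is thus a positive multiple of

$$\tfrac12(\gamma+\gamma^{-1})\sum a_j^2+2\sum c_ja_ja_{j+1}.$$

The inequality $\gamma^2>1+\sigma_p$ implies $\frac12(\gamma+\gamma^{-1})>\beta^{-1}$, so (6) proves the claim.

Consequently $\det D(\mu)>0$. By (11), the characteristic polynomial of $M$ has sign $(-1)^p$ at $\mu$. It has sign $(-1)^{p+1}$ near $-\infty$, so it has a root below $-\gamma^n$.

**(d)** Use the signs $u_j=\tilde u_j$, so that $c_j=-1/(2\beta)$. Suppose that $M$ has an eigenvalue with $|\mu|=1$. Let $x_j$, $j\in\mathbb Z$, be a nonzero complex solution with $x_{j+n}=\mu x_j$. Write $\Delta t_j=t_j-t_{j-1}$. Let $|\cdot|_2$ be the $\ell^2$ norm over a period, or over the support for a finitely supported sequence.

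Multiply (8) by $\bar t_j$, take real parts and sum over a period. The terms containing $B$ telescope, and we obtain

$$|\Delta t|_2^2=2(1-\beta)|t|_2^2. \tag{14}$$

Also $|t|_2\le2|x|_2$.

The vectors $e_j=-\frac12\sum_{i=j+1}^{j+n}u_i$ satisfy $u_j=e_j-e_{j-1}$ and $\|e_j\|^2=\frac14(n-p/\beta)\le\frac12$. Since $S$ is symmetric,

$$-y_j=\Delta f_j+\tfrac12(\Delta t_j)\,e_{j-1}\cdot Se_{j-1},\qquad f_j=e_j\cdot Sx_j-\tfrac12t_j\,e_j\cdot Se_j. \tag{15}$$

Here $|f|_2\le(2^{-1/2}+\frac12)\|S\||x|_2$.

Write $\bar x_{k+1}=\sum a_ju_j$ with $a$ supported in $k-p+1\le j\le k$. Then

$$2\beta\|x_{k+1}\|^2=|\Delta a|_2^2-2(1-\beta)|a|_2^2 .$$

The discrete Wirtinger inequality gives $|\Delta a|_2^2\ge4\sin^2\frac{\pi}{2(n-1)}\,|a|_2^2$. We have $2(1-\beta)=4\sin^2\frac\pi{2n}$, and $(\sin^2x)/x$ increases on $(0,\pi/6]$. Hence

$$2(1-\beta)|a|_2^2\le(1-1/n)|\Delta a|_2^2,\qquad|\Delta a|_2^2\le2n\|x_{k+1}\|^2 .$$

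By (7), (14), (15) and summation by parts,

$$\|x_{k+1}\|^2=\sum a_jy_j\le(2^{-1/2}+1)\|S\||x|_2|\Delta a|_2\le(1+\sqrt2)\sqrt n\,\|S\||x|_2\|x_{k+1}\| .$$

Dividing, squaring and summing over a period gives $1\le(1+\sqrt2)n\|S\|$. So if $\|S\|\le2/(5n)$, no eigenvalue meets the unit circle along the segment from $0$ to $S$. Since $M=0$ at the origin, $R<1$.

Finally let $S=\sigma I$. There is an orthogonal map $O$ with $Ou_j=u_{j+1}$ and $O^n=-I$. The map $(x_k)\mapsto(O^{-1}x_{k+1})$ preserves the solution space, and its $n$th power is $-M$. Suppose that it has an eigenvalue $\lambda$ with $|\lambda|=1$. The corresponding solution satisfies $t_{j+1}=\lambda t_j$, and $t\ne0$ because $B$ is invertible. Then (14) gives $\lambda=e^{\pm i\pi/n}$. Thus $M$ has the eigenvalue $1$, and $\sigma=2/p$ by (b).

The number of eigenvalues outside the unit circle is therefore constant on each of $(-1,2/p)$ and $(2/p,\infty)$. It is zero at $\sigma=0$, and by (c) it is positive just above $2/p$. □

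## 3. Convergence analysis

The direction of a very short step can be changed completely by the nonlinear terms. We must show that, from most starting simplices, no such step ever occurs.

Call a cycle *generic for $S$* if all $q_j\ne0$, the eigenvalues of $M$ are distinct, and none of $t_1,\dots,t_n$ vanishes on an eigenvector of $M$. Call $S$ *exceptional* if no cycle is generic for it. The matrix $S=0$ is exceptional.

The map $(v_{1-p},\dots,v_1)\mapsto(v_3,\dots,v_{n+1})$, which advances the cross product recurrence by $n$ steps, induces a rational map on tuples of lines. Call a shape *good* if:

- its tuple $(s_{1-p},\dots,s_1)$ is nondegenerate, and $v_j\cdot Sv_j\ne0$ for all $j\ge1-p$;
- its cycle is generic for $S$;
- the rational map has its maximal rank at this tuple.

**Lemma 2.** *Every line through the origin contains only finitely many exceptional matrices. If $S$ is not exceptional, the good shapes form an open set of full measure.*

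*Proof.* Regard $t_j$ as a linear functional of $(x_0,t_1)$. A cycle is generic exactly when the following are all nonzero: the numbers $q_j$, the discriminant of the characteristic polynomial of $M$, and the determinants $\det(t_j,t_jM,\dots,t_jM^p)$. Their product is a polynomial in $S$.

Given $S_0\ne0$, rotate a cycle so that all $u_j\cdot S_0u_j\ne0$. By the proof of Theorem 1(a), the product is nonzero at $\eta S_0$ for small $\eta>0$. Hence it vanishes for only finitely many $\eta$.

For fixed $S$, use the unnormalized vectors $v_j$ in place of the $u_j$. This only rescales the $t_j$. Each condition defining a good shape then holds off an algebraic set of tuples. If $S$ is not exceptional, none of these sets is the whole space. □

For $k\ge1$ write $s_j=t_ju_j$ with unit vectors $u_j$. The *state* of method (2) at time $k$ is

$$\theta=(u_{k-p},\dots,u_k),\qquad\tau=(t_{k-p},\dots,t_k).$$

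We use local coordinates for $\theta$. The letters $c,C$ denote positive constants.

**Lemma 3.** *Assume (A), and let $\theta^0$ be nondegenerate. Near $\theta^0$, $n$ steps of (4) define a smooth map $(\theta,\tau)\mapsto(\psi(\theta),\Phi(\theta)\tau)$, and the $n$ new signed lengths are linear functionals $\ell_j(\theta)\tau$. Suppose that (2) has reached a state with $\theta$ near $\theta^0$, with its points near $0$, and with*

$$\|\tau\|\le\varrho,\qquad|\ell_j(\theta)\tau|\ge\kappa\varrho\quad(1\le j\le n), \tag{16}$$

*where $0<\kappa\le1$ and $\alpha:=\varrho/\kappa^2\le c$.*

*Then the next $n$ steps of (2) are well defined. The iterates have norm at most $C\varrho$. The steps have length at least $\kappa\varrho/2$, and their directions are within $C\alpha$ of those of (4). The new state is*

$$\big(\psi(\theta)+a,\ \Phi(\theta)\tau+\varrho b\big).$$

*As a function of $(\theta,\tau/\varrho)$ on the set (16), the pair $(a,b)$ has supremum norm and Lipschitz constant at most $C\alpha$.*

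*Proof.* Take arbitrary points $x_{k-p},\dots,x_k$ near $0$ and an arbitrary basis $u_{k-p+1},\dots,u_k$. Define

$$Au_j=\int_0^1G'(x_{j-1}+\lambda s_j)\,u_j\,d\lambda,\qquad L(x)=G(x_k)+A(x-x_k).$$

If $s_j=t_ju_j\ne0$, then $L=L_k$.

Since $Q=I$, the implicit function theorem gives a unique solution $x=N$ near $0$ of

$$(F'(x)+A)^T(F(x)+L(x))=0 .$$

It is the strict local minimizer meant in (2), and it is a $C^3$ function of the points and the basis. To first order in the points, $L(x)=G(0)+G'(0)x$ and $(A-G'(0))u_j=G''(0)[m_j,u_j]$. Hence, to first order, $N=-(A-G'(0))^Tr$ and $u_j\cdot N=-u_j\cdot Sm_j$. This proves (4).

A state determines $x_{k-p-1},\dots,x_k$ up to translation. The translation is fixed by requiring that $x_k$ be the value of $N$ at the preceding points. At the origin, the derivative of this equation with respect to the translation is $B$. So the points are $C^3$ functions of $(\theta,\tau)$ that vanish at $\tau=0$. By the subtraction leading to (5), the next step is

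$$s_{k+1}=(\ell_1(\theta)\tau)\,\nu(\theta)+e(\theta,\tau),$$

where $\nu$ is a unit normal to $u_{k-p+1},\dots,u_{k-1}$, and $e$ and $\partial_\tau e$ vanish at $\tau=0$.

In the variables $(\theta,\tau/\varrho)$, the function $e/\varrho$ has supremum norm and Lipschitz constant at most $C\varrho$. Put $\hat\ell=\ell_1\tau/\varrho$ and $f=e/(\varrho\hat\ell)$. On the set $|\hat\ell|\ge3\kappa/4$ we have $\|f\|\le C\alpha\kappa$. The identity $1/\hat\ell-1/\hat\ell'=(\hat\ell'-\hat\ell)/(\hat\ell\hat\ell')$ shows that $f$ is $C\alpha$-Lipschitz on this set.

The new direction and scaled length are $(\nu+f)/\|\nu+f\|$ and $\hat\ell\|\nu+f\|$. They differ from $\nu$ and $\hat\ell$ by functions that obey the same bounds as $f$. For small $c$, errors of size $C\alpha\kappa$ preserve the lower bound $3\kappa/4$ through $n$ steps. Composing these steps proves the lemma. □

**Theorem 2.** *Assume (A), and let $S$ be non-exceptional. Let $X$ be a random shape with an absolutely continuous distribution, and start method (2) from $\delta X$.*

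*(a) For every $\varepsilon>0$, the probability that $R(X)<1$ but one of the following statements fails tends to zero as $\delta\to0$:*

- *all iterates are well defined, $\|x_k\|\le\varepsilon$, and $x_k\to0$;*
- *$\big|\limsup_k\|x_k\|^{1/k}-R(X)\big|\le\varepsilon$;*
- *for some cycle $(u_k)$, the angle between the lines $\mathbb Rs_k$ and $\mathbb Ru_k$ tends to zero.*

*(b) For every $\varepsilon>0$ there is $\bar\varrho>0$ with the following property. For all sufficiently small $\delta$, the probability that $R(X)>1$ but the method produces no iterate with $\|x_k\|>\bar\varrho$ is at most $\varepsilon$.*

The last statement in (a) implies that the matrices of $p$ consecutive normalized steps have uniformly bounded inverses.

*Proof.* By Lemma 2 and a finite covering argument, it suffices to treat Lebesgue measure on a small neighbourhood $\Omega$ of a good shape $X^0$. We use as coordinates the directions $\theta(X)$ and lengths $\tau(X)$ of $s_{1-p},\dots,s_1$, computed from (4).

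Let $(\theta_i,\tau_i)$ be the state of (2) at time $1+in$. On $\Omega$, the pair $(\theta_0,\tau_0/\delta)$ differs from $(\theta(X),\tau(X))$ by $O(\delta)$ in the $C^1$ norm.

Write $\psi_0,\Phi_0$ for the maps of Lemma 3 near $\theta(X^0)$, and $\psi,\Phi$ for those near $\theta^*=\psi_0(\theta(X^0))$. Choose the signs of the directions periodically. By Lemma 1,

$$\psi\circ\psi_0=\psi_0,\qquad\psi\circ\psi=\psi .$$

Thus $\psi$ is a smooth retraction onto a manifold $\mathcal C$, whose points are segments of cycles. Both $\psi_0$ and $\psi$ are local forms of the same rational map, so the maximal rank condition makes $\psi_0$ a submersion into $\mathcal C$.

Each linearized step is invertible in $\tau$. Indeed, suppose that $t_{k-p+1}=\dots=t_{k+1}=0$. The corresponding points coincide, and they vanish because $B$ is invertible. The preceding equation then gives $q_{k-p}t_{k-p}=0$. Likewise, $p+1$ consecutive lengths are coordinates on the solution space of the cycle. Hence $\Phi(\theta^*)$ is similar to $M$. Put $\Lambda=R(X^0)^n>0$.

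**(a)** Let $\Lambda<1$.

*Step 1. Choice of constants.* Let $P(\theta)$ be the spectral projection of $\Phi(\theta)$ for the eigenvalues that have modulus $\Lambda$ at $\theta^*$. Let $K(\theta)$ be the inverse of $\Phi(\theta)$ on the range of $P(\theta)$, extended by zero on its kernel. Choose a small $\xi\in(0,1/12)$, a norm on $\mathbb R^{p+1}$, and a convex coordinate neighbourhood of $\theta^*$ on which

$$\|\Phi\|\le\Lambda^{1-\xi},\qquad\|K\|\le\Lambda^{-1-\xi},\qquad\|\Phi(I-P)\|\le\Lambda^{1+3\xi},\qquad\|\ell_jP\|\ge c. \tag{17}$$

The last bound holds because the cycle is generic. Put

$$\varrho_i=C_0\delta\Lambda^{(1-\xi)i},\qquad\kappa_i=\delta^{1/4}\Lambda^{3\xi i},\qquad\alpha_i=\varrho_i/\kappa_i^2=C_0\delta^{1/2}\Lambda^{(1-7\xi)i}.$$

Choose $C_0$ so that the linearized values of $\|\tau_i\|/\varrho_i$ are at most $1/2$ for $i=0,1$.

Let $\Omega_0=\Omega$. Let $\Omega_{i+1}$ be the part of $\Omega_i$ on which $|\ell_j(\theta_i)\tau_i|\ge\kappa_i\varrho_i$ for all $j$. For a function of $X$, let $[f]$ be its supremum norm plus its Lipschitz constant, taken on the set where it is defined. The constants below do not depend on $i$ or $\delta$.

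*Step 2. Estimates on $\Omega_i$.* Put $\vartheta_0=\psi_0(\theta_0)$ and $\vartheta_i=\psi(\theta_i)$ for $i\ge1$. Lemma 3 gives

$$\theta_{i+1}=\vartheta_i+a_i,\qquad\vartheta_{i+1}-\vartheta_i=\psi(\vartheta_i+a_i)-\psi(\vartheta_i),\qquad\tau_{i+1}=\Phi(\theta_i)\tau_i+\varrho_ib_i,$$

with $\Phi_0$ in place of $\Phi$ when $i=0$. We claim that, for small $\delta$, we have $\|\tau_i\|\le\varrho_i$ and

$$[\theta_i]+[\vartheta_i]\le C,\qquad[\tau_i/\varrho_i]\le C(i+1),\qquad[a_i]+[b_i]+[\vartheta_{i+1}-\vartheta_i]\le C(i+1)\alpha_i. \tag{18}$$

Argue by induction. The first two bounds imply the third by Lemma 3. Since $\sum(i+1)\alpha_i=O(\delta^{1/2})$, the third bound preserves the first and keeps $\theta_i$ in the chosen neighbourhood. By (17), for $i\ge1$ one block of $n$ steps increases $\|\tau_i\|/\varrho_i$ by at most $C\alpha_i$. It increases the Lipschitz constant of $\tau_i/\varrho_i$ by at most $C[\theta_i]+C(i+1)\alpha_i$. This closes the induction.

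For $i\ge1$ it follows that

$$[\theta_i-\vartheta_i]\le C(i+1)\alpha_i,\qquad[\tau_{i+1}-\Phi(\vartheta_i)\tau_i]\le C(i+1)^2\alpha_i\varrho_i. \tag{19}$$

Thus the numbers $d_i=\|(I-P(\vartheta_i))\tau_i\|$ satisfy $d_{i+1}\le\Lambda^{1+3\xi}d_i+C(i+1)^2\alpha_i\varrho_i$. Since $2-8\xi>1+3\xi$, we obtain

$$d_i\le C\delta\Lambda^{(1+3\xi)i}. \tag{20}$$

*Step 3. A change of variables.* For $i\ge1$ put $\zeta_i=K(\vartheta_i)^i\tau_i/\delta$. Then

$$\delta(\zeta_{i+1}-\zeta_i)=\big(K(\vartheta_{i+1})^{i+1}-K(\vartheta_i)^{i+1}\big)\tau_{i+1}+K(\vartheta_i)^{i+1}\big(\tau_{i+1}-\Phi(\vartheta_i)\tau_i\big).$$

The $C^2$ norm of $K^{i+1}$ is at most $C(i+1)^2\Lambda^{-(1+\xi)i}$. By (18) and (19),

$$[\zeta_{i+1}-\zeta_i]\le C(i+1)^4\Lambda^{-2\xi i}\alpha_i ,$$

and these bounds have sum $O(\delta^{1/2})$. Therefore, uniformly in $i$, the pair $(\vartheta_i,\zeta_i)$ differs by $O(\delta^{1/2})$ in the norm $[\,\cdot\,]$ from

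$$\vartheta=\psi_0(\theta(X)),\qquad\zeta=K(\vartheta)\Phi_0(\theta(X))\tau(X).$$

The map $X\mapsto(\vartheta,\zeta)$ is a submersion into the vector bundle over $\mathcal C$ with fibres $\operatorname{ran}P(\vartheta)$. Trivialize this bundle, and complete $(\vartheta,\zeta)$ to coordinates $(\vartheta,\zeta,\chi)$ on $\Omega$. In these coordinates, for small $\delta$, the map $\Psi_i=(\vartheta_i,\zeta_i,\chi)$ on $\Omega_i$ is the identity plus a $\frac12$-Lipschitz map. Hence $\Psi_i$ is injective and its inverse is $2$-Lipschitz.

*Step 4. The excluded measure.* Let $i\ge1$ and $X\in\Omega_i\setminus\Omega_{i+1}$. We have $P(\vartheta_i)\tau_i=\delta\Phi(\vartheta_i)^i\zeta_i$. So (19) and (20) give, for some $j$,

$$|\ell_j(\vartheta_i)\Phi(\vartheta_i)^i\zeta_i|\le C\Lambda^{(1+2\xi)i}.$$

Since $\ell_jP=\ell_j\Phi^iK^i$, (17) shows that $\ell_j\Phi^i$ has norm at least $c\Lambda^{(1+\xi)i}$ on $\operatorname{ran}P$. Therefore each section of the bounded set $\Psi_i(\Omega_i\setminus\Omega_{i+1})$ at fixed $(\vartheta,\chi)$ lies in $n$ slabs of width $C\Lambda^{\xi i}$. Fubini's theorem and Step 3 yield

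$$\operatorname{meas}(\Omega_i\setminus\Omega_{i+1})\le C\Lambda^{\xi i}. \tag{21}$$

Now fix $i\ge0$ and let $\delta\to0$. The quantities $\ell_j(\theta_i)\tau_i/\delta$ approach their linearized values uniformly on $\Omega_i$. For each $\theta(X)$, these values are nonzero linear functionals of $\tau(X)$. The threshold $\kappa_i\varrho_i/\delta$ tends to zero, so $\operatorname{meas}(\Omega_i\setminus\Omega_{i+1})\to0$. By (21) and dominated convergence,

$$\operatorname{meas}\Big(\Omega\setminus\bigcap_i\Omega_i\Big)\to0 .$$

On $\bigcap_i\Omega_i$, Lemma 3 applies to every block. The iterates are at most $C\varrho_i$ in norm, and the steps are at least $\kappa_i\varrho_i/2$ in length. Hence

$$R(X^0)^{1+2\xi}\le\limsup_k\|x_k\|^{1/k}\le R(X^0)^{1-\xi}.$$

For small $\xi$ and $\Omega$ this gives the stated rate. By (18), $\theta_i$ converges to a point of $\mathcal C$, and Lemma 3 gives the statement about directions.

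**(b)** Let $\Lambda>1$. First fix $\theta(X)=\theta(X^0)$ and let only $\tau(X)$ vary. Put

$$\tau'_0=\delta\tau(X),\qquad\tau'_i=\Phi(\theta^*)^{i-1}\Phi_0\tau'_0\quad(i\ge1).$$

The eigenvalues are distinct, so $\|\Phi(\theta^*)^i\|\le C\Lambda^i$. Choose $\varrho_i=C_0\delta\Lambda^i\ge2\|\tau'_i\|$ and $\kappa_i=\varrho_i^{1/4}$. Then $\alpha_i=\varrho_i^{1/2}$.

Fix a small $\hat\varrho>0$, and consider the blocks with $\varrho_i\le\hat\varrho$. By genericity, each linearized length in block $i$ is a functional of $\tau(X)$ with norm at least $c\varrho_i$. Exclude those $\tau(X)$ for which some such length is smaller than $2\kappa_i\varrho_i$ in modulus. The excluded measure is at most $C\sum\kappa_i\le C\hat\varrho^{1/4}$.

For the remaining values, the recurrences of Step 2 give, by induction,

$$\|\theta_i-\theta^*\|\le C\sum_{l\le i}\alpha_l\le C\alpha_i\quad(i\ge1),\qquad\|\tau_i-\tau'_i\|\le C\sum_{l\le i}\Lambda^{i-l}\alpha_l\varrho_l\le C\alpha_i\varrho_i .$$

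Since $\alpha_i=\kappa_i^2$, these errors preserve (16) when $\hat\varrho$ is small. The last of these blocks contains a step of length at least $c\hat\varrho^{5/4}$. So some iterate has norm at least half of this number, which does not depend on $\delta$.

For each fixed $\theta(X)$, the measure of the unwanted $\tau(X)$ therefore tends to zero when we take $\limsup_{\delta\to0}$ and then let $\bar\varrho\to0$. Integrating over $\theta(X)$, with Fatou's lemma and dominated convergence, proves (b). □

The next statement describes when each case of Theorem 2 occurs.

**Corollary 1.** *Let $S$ be symmetric and let $I+S$ be positive definite.*

*(a) For any fixed absolutely continuous distribution of shapes, the probability of $R(X)<1$ tends to one as $S\to0$.*

*(b) If $\|S\|\le2/(5(p+2))$, then $R(X)<1$ on a nonempty open set. For $S=(2/p)I$, no shape has $R(X)<1$.*

*(c) For every $S\ne0$, we have $R(X)>1$ on a nonempty open set. Under either condition of Theorem 1(c), this holds almost everywhere.*

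*Proof.* The rate $R$ is continuous in $S$ and in the nondegenerate tuple.

(a) As $S\to0$, the tuple of $X$ tends to $(s_{1-p},\dots,s_0,-x_0)$. This is nondegenerate for almost every $X$, and $R=0$ at $S=0$.

(b) Apply Theorem 1(d) to a shape whose tuple lies on a regular cycle. For $S=(2/p)I$, Theorem 1(b) shows that $M$ has the eigenvalue $1$.

(c) Choose $b>0$ so that $|u\cdot Su|<b$ on less than a fraction $1/n$ of the unit sphere. Every cycle then has a rotation with all $|q_j|\ge b$. Nondegenerate tuples are dense, and both $v_0$ and $v_1$ lie on lines of the cycle, so $|c_0|$ can be made arbitrarily small. Theorem 1(a) then gives $R>1$. The last assertion follows from Theorem 1(c). □

In particular, under (A) and for non-exceptional $S$, however small, there is a fixed ball around $x^*$ that the iterates leave from a set of positive measure of arbitrarily small initial simplices. So the dependence on the shape in Theorem 2 cannot be removed.

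## 4. Examples

The values below come from the formulas above. No numerical experiments were run.

**Example 1.** For $p=2$, a cycle consists of two orthonormal frames that make an angle $\varphi$. For $S=\sigma I$, Theorem 1(a) gives

$$R^3\ge\frac{|\sigma|}{\sqrt{2|\sin2\varphi|}},$$

with asymptotic equality as $\sigma\to0$. The regular cycle $\varphi=\pi/4$ minimizes this expression, and $R>1$ whenever $|\sin2\varphi|<\sigma^2/2$.

For any positive semidefinite $2\times2$ matrix $S$, we have $\operatorname{tr}B^{-1}-1\le(1+\operatorname{tr}S)^{-1}$. Hence $\operatorname{tr}S>2$ implies $R>1$ for every cycle.

**Example 2.** Let $F=0$ and $G(x)=(x,\ 1+\frac\sigma2\|x\|^2)$ with $0<\sigma<1$. Then $x^*=0$, $Q=I$ and $S=\sigma I$. The Gauss–Newton method converges locally with factor $\sigma$. Theorem 2 applies for all but finitely many $\sigma$, with the following thresholds.

| $p$ | $R<1$ on the regular cycle exactly when | $R>1$ on every cycle when |
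|---|---|---|
| 10 | $\sigma<1/5$ | $\sigma\ge0.699$ |
| 30 | $\sigma<1/15$ | $\sigma\ge0.218$ |
| 100 | $\sigma<1/50$ | $\sigma\ge0.064$ |

Take $p=100$ and a non-exceptional $\sigma$ near $0.07$. The Gauss–Newton method gains more than one digit per step, while method (2) is repelled from $x^*$ for most small initial simplices.

## 5. Conclusions

Under (A) and for non-exceptional $S$, the multipoint secant method can converge to a minimizer with nonzero residual without auxiliary points or control of the geometry. For most small initial simplices with $R<1$, the steps approach a cycle of $p+2$ directions and remain uniformly independent. The cost is that the admissible residual curvature falls from $1$, as for the Gauss–Newton method, to order $1/p$. Some initial simplices are repelled however small the residual is.

Theorem 2 is asymptotic in the size of the initial simplex. It does not cover $R=1$, residuals that are nondifferentiable at $x^*$, or the safeguards used in practical codes. We do not know whether $\operatorname{tr}S>2$ always implies $R>1$, or whether there is a nonzero exceptional $S$ with $I+S$ positive definite.
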